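# Learning rotations with few switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how rarely an online learner of rotations in $\mathbb R^n$ can change its rotation. On $T$ examples fixed in advance, the optimal expected regret with $S$ switches is $\Theta(\min\{T,\sqrt{nT}+nT/S\})$. Our algorithm keeps its rotation with probability $1-\varepsilon$ in every trial. For $\varepsilon\le 1/2$ its regret is $O(\varepsilon L+n/\varepsilon)$, where $L$ is the loss of the best rotation. Up to a constant, this is the combination of stability and regret claimed in the original analysis of spectral perturbations. We prove that no perturbation drawn from a fixed distribution can provide it. More generally, suppose that the distribution of the rotation depends only on the cumulative data matrix and the current instance. Then this stability forces regret $\Omega(\min\{T,n^2/\varepsilon\})$, and a budget of $S\le T/64$ switches forces regret $\Omega(\min\{T,n^{3/2}T/S\})$.

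## 1 Introduction

A learned rotation is often used to align a sensor or a coordinate frame, and every replacement then requires a recalibration. Hazan, Kale and Warmuth [HKW10a, HKW16] showed that the optimal regret for learning rotations is $\Theta(\sqrt{nT})$. The order of the regret cannot be improved, but one can ask for the same regret from a learner that seldom replaces its rotation.

The analysis in [HKW10a] suggests that this is possible. Its central inequality implies that the distributions $\nu_t$ of successive rotations satisfy
$$\nu_{t+1}\ \ge\ (1-\varepsilon)\,\nu_t, \tag{1}$$
and it leads to regret $O(\varepsilon L+n/\varepsilon)$. A learner satisfying (1) needs to redraw its rotation only with probability $\varepsilon$ per trial. However, the density used in that analysis omits the Jacobian of the singular value decomposition. The authors issued a corrigendum [HKW10b], and their journal version [HKW16] obtains the optimal regret by gradient descent, drawing a new rotation in every trial.

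We show that (1) and the regret bound can hold together, but that the learner must remember more than the sum of the past examples. Our algorithm makes its *expected* rotation follow a regularized leader. When it redraws, it overshoots the leader to make up for the runs in which it stays put. The difficulty is that the overshoot must remain a convex combination of rotations. We construct a regularizer that guarantees this and has range only $O(n)$, although the matrices have $n^2$ entries.

Learners with few switches go back to Follow-The-Lazy-Leader [KV05] and the shrinking dartboard [GVW10]; see [AT18] for experts and [SK21, AKST24] for convex losses. The best earlier bounds that we know for rotations come from these general methods. Applied in dimension $n^2$, the bound of [AKST24] gives $\tilde O(\sqrt{nT}+n^{3/2}T/S)$, and grouping the trials into blocks gives $O(T\sqrt{n/S})$. On long horizons these bounds need about $n\sqrt T$ switches to approach the optimal regret. We need $\sqrt{nT}$, which is optimal. We also show that coupling successive perturbed leaders or exponential weights, with parameters fixed over time, cannot remove the extra $\sqrt n$.

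**Outline of paper:** Section 2 states the results, collects facts about the convex hull of the rotations, and proves the lower bounds for memoryless algorithms. Section 3 presents our algorithm, and Section 4 gives the matching lower bound for all algorithms. Two calculations are deferred to the appendices.

## 2 Preliminaries and Problem Statement

### 2.1 Notation.

Throughout, $n\ge2$ and implicit constants are absolute. The rotation group is $\mathcal{SO}(n)$ and its convex hull is $\mathcal K$. We write $\|A\|$ and $\|A\|_\star$ for the spectral and trace norms, $A\bullet B=\operatorname{Tr}(A^\top B)$, and $\mathrm{TV}$ for total variation distance. Let
$$\Phi(W)=\max_{R\in\mathcal{SO}(n)}W\bullet R .$$
This function is convex and subadditive, and $0\le\Phi(W)\le\|W\|_\star$.

### 2.2 Learning rotations with a switching budget.

A sequence of pairs of unit vectors $(x_t,y_t)$ is fixed in advance. In trial $t=1,\dots,T$:

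1. The learner sees the instance $x_t$.
2. It chooses $R_t\in\mathcal{SO}(n)$, possibly at random. A *switch* occurs if $t>1$ and $R_t\ne R_{t-1}$.
3. It sees $y_t$ and loses $L_t(R_t)=\frac12\|R_tx_t-y_t\|^2=1-H_t\bullet R_t$, where $H_t=y_tx_t^\top$.

Put $W_t=\sum_{i<t}H_i$. The best rotation has loss $L=T-\Phi(W_{T+1})\le T$, and
$$\mathrm{Regret}_T=\sum_tL_t(R_t)-L=\Phi(W_{T+1})-\sum_tH_t\bullet R_t .$$

For a given sequence, let $\nu_t$ be the distribution of $R_t$. An algorithm is *$\varepsilon$-stable* if (1) holds, as an inequality of measures, for all sequences and all $t$. It is *memoryless* if $\nu_t=\mu(W_t,x_t)$ for a single map $\mu$. This map may depend on $n$, $T$ and the budget, but not on $t$. The joint distribution of the rotations is unrestricted. Follow-The-Perturbed-Leader with any fixed noise distribution is memoryless, and so is exponential weights with any prior and a fixed learning rate.

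Our algorithm chooses $R_t$ without looking at $x_t$. The lower bounds allow the learner to look.

### 2.3 Main Results.

**Theorem 1** *There is an absolute constant $C$ such that for every $\varepsilon\in(0,1)$ some $\varepsilon$-stable algorithm satisfies, on every sequence,*
$$\mathbf E[\mathrm{Regret}_T]\le\frac{\varepsilon L+Cn/\varepsilon}{1-\varepsilon}.$$
*The algorithm switches only when an independent coin of bias $\varepsilon$ comes up heads.*

**Theorem 2** *For all $T,S\ge1$, the optimal worst-case expected regret with $S$ switches is*
$$\Theta\big(\min\{T,\ \sqrt{nT}+nT/S\}\big).$$
*The upper bound holds with at most $S$ switches in every run. The lower bound holds even if only the expected number of switches on each sequence is at most $S$.*

**Theorem 3** *Consider a memoryless algorithm, and let $T\ge10$.*

*(a) If it is $\varepsilon$-stable with $0<\varepsilon\le1/2$, its worst-case expected regret is $\Omega(\min\{T,n^2/\varepsilon\})$.*

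*(b) If its expected number of switches is at most $S$ on every sequence, where $1\le S\le T/64$, its worst-case expected regret is $\Omega(\min\{T,n^{3/2}T/S\})$.*

Any $\varepsilon$-stable algorithm can be run with at most $\varepsilon T$ expected switches: with probability $\varepsilon$, redraw from $(\nu_{t+1}-(1-\varepsilon)\nu_t)/\varepsilon$. Together with the standard upper bounds recalled in Section 2.5, the theorems therefore give the following optimal regrets when $n^2/T\le\varepsilon\le\min\{\sqrt{n/T},1/64\}$.

| Requirement | Memoryless algorithms | All algorithms |
|---|---|---|
| $\varepsilon$-stable | $\Theta(n^2/\varepsilon)$ | $\Theta(n/\varepsilon)$ |
| $\varepsilon T$ expected switches | $\Theta(n^{3/2}/\varepsilon)$ | $\Theta(n/\varepsilon)$ |

### 2.4 The convex hull of the rotations.

Every matrix has a *signed SVD* $W=U\operatorname{diag}(w)V^\top$ with $U,V\in\mathcal{SO}(n)$ and $w\in\mathbb R^n$. The vector $w$ is unique up to the group $\Gamma$ generated by permutations and by changes of an even number of signs. Call $d\in\{\pm1\}^n$ *even* or *odd* according to its number of minus signs. We use the following classical result; see also [SPW15].

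**Lemma 4 ([Hor54, Jer75])** *The diagonals of rotation matrices form the convex hull $\Pi$ of the even sign vectors. This polytope consists of the points $p$ at which the following affine functions are nonnegative:*
$$1\pm p_i\quad(1\le i\le n),\qquad \ell_d(p)=n-2-d\cdot p\quad(d\text{ odd}).$$

We call these functions the *constraints* of $\Pi$. The lemma gives $\Phi(W)=\max_{d\text{ even}}d\cdot w$. In particular, $\Phi(W)=\|W\|_\star$ when $W$ is singular. Let $J=\operatorname{diag}(1,\dots,1,-1)$.

**Lemma 5 (see [SPW15])** *If $\|X\|\le1$ and $\Phi(JX)\le n-2$, then $X\in\mathcal K$.*

**Proof:** Take a signed SVD $X=U\operatorname{diag}(p)V^\top$. Then $|p_i|\le1$. For odd $d$, the matrix $R=JU\operatorname{diag}(d)V^\top$ is a rotation, so $d\cdot p=JX\bullet R\le n-2$. Hence $p\in\Pi$, and $X$ is an average of rotations $U\operatorname{diag}(d)V^\top$ with $d$ even. ■

Conversely, if $X=U\operatorname{diag}(p)V^\top\in\mathcal K$, then $p\in\Pi$. To sample a rotation with mean $X$, draw an even $d$ with mean $p$ and return $U\operatorname{diag}(d)V^\top$.

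### 2.5 The necessity of memory.

In all our lower bounds we pad a random sequence to length $T$ with examples $(e_1,\pm e_1)$ that have independent uniform signs. These have $\mathbf E[H_t\bullet R_t]=0$, and by Jensen's inequality they do not decrease $\mathbf E\,\Phi(W_{T+1})$. So padding does not decrease the expected regret.

**Proof of Theorem 3:** Let $N_0=n/(16\varepsilon)$ in part (a) and $N_0=\sqrt n\,T/(64S)$ in part (b). Put
$$m=\min\{n-1,\lfloor T/10\rfloor\},\qquad N=\min\{\lceil N_0\rceil,\lfloor T/(10m)\rfloor\}.$$
Then $\min\{T/20,nN_0/2\}\le mN\le T/10$. Let $Z$ be a uniformly random $n\times m$ sign matrix with columns $z_j$. For $j=1,\dots,m$ in turn, present the example $(e_j,z_j/\sqrt n)$ for $N$ trials.

The resulting cumulative matrix is singular, so its $\Phi$-value is $N\|Z\|_\star/\sqrt n$. We have $\operatorname{Tr}(Z^\top Z)=nm$ and $\mathbf E\operatorname{Tr}[(Z^\top Z)^2]=nm(n+m-1)$. Hölder's inequality gives
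$$\mathbf E\|Z\|_\star\ge\frac{(nm)^{3/2}}{\sqrt{nm(n+m-1)}}\ge m\sqrt{n/2}.$$
The expected $\Phi$-value is thus at least $mN/\sqrt2$. We show that $\mathbf E[H_t\bullet R_t]\le1/2$ in each of these trials. The expected regret is then at least $mN/5$, as required.

Consider a trial preceded by $c<N_0$ copies of the current example, and condition on the earlier columns. Write $x=e_j$, $z=z_j$ and $y=z/\sqrt n$. Then $W_t=W+c\,yx^\top$ with $W$ fixed. For the unit vector $v=R_tx$, we must show that $\mathbf E[z\cdot v]\le\sqrt n/2$.

(a) We use the group privacy argument of differential privacy (see [HT10]). Showing $(x,-y)$ undoes one copy of the example. Applying (1) to these backward steps gives
$$\mu(W+c\,yx^\top,x)\le(1-\varepsilon)^{-c}\mu(W,x)\le e^{2\varepsilon c}\mu(W,x).$$
The last measure does not depend on $z$, so $\mathbf E\,e^{\lambda z\cdot v}\le e^{2\varepsilon c+\lambda^2/2}$. Jensen's inequality with $\lambda=\sqrt n/2$ yields
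$$\mathbf E[z\cdot v]\le4\varepsilon c/\sqrt n+\sqrt n/4\le\sqrt n/2 .$$

(b) Suppose that a cumulative matrix $M$ can be reached within $T/2$ trials, and let $u$ be a unit vector. After reaching $M$, alternate the examples $(x,u)$ and $(x,-u)$. This produces at least $T/4$ transitions between the same two distributions. Each causes a switch with probability at least their total variation distance, so
$$\mathrm{TV}\big(\mu(M,x),\mu(M+ux^\top,x)\big)\le4S/T. \tag{2}$$

Flipping one entry of $z$ changes $cy$ by a vector of length $r=2c/\sqrt n$, which is a sum of at most $r+2$ unit vectors. All intermediate matrices can be reached within $mN+2N+2\le T/2$ trials. By (2), the flip changes the distribution of $R_t$ by at most $(r+2)\,4S/T\le1/4$.

Let $\bar z=\mathbf E[z\mid R_t]$. Then $\mathbf E|\bar z_i|$ is the total variation distance between the distributions of $R_t$ given the two values of the $i$-th entry of $z$. It is therefore at most $1/4$. Since $|\bar z_i|\le1$,
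$$\mathbf E[z\cdot v]=\mathbf E[\bar z\cdot v]\le\Big(\sum_i\mathbf E|\bar z_i|\Big)^{1/2}\le\sqrt n/2. \qquad ■$$

Standard perturbations match these bounds in the range of the table. With a noise matrix $G$, the perturbed leader has expected regret at most $\sum_t\mathbf E[L_t(R_t)-L_t(R_{t+1})]+2\,\mathbf E\|G\|_\star$ [KV05; HKW10a, Claim 7].

- The density proportional to $e^{-\varepsilon\|G\|_\star}$ gives an $\varepsilon$-stable algorithm. Here $\|G\|_\star$ has a Gamma distribution with mean $n^2/\varepsilon$, so the regret is at most $2\varepsilon T+2n^2/\varepsilon$.
- Independent Gaussian entries of standard deviation $1/\varepsilon$ give $\mathrm{TV}(\nu_t,\nu_{t+1})\le\varepsilon$. Maximal couplings then give at most $\varepsilon T$ expected switches, and the regret is at most $2\varepsilon T+2n^{3/2}/\varepsilon$.

## 3 Algorithm and Analysis

Theorem 3(a) rules out a good map from cumulative matrices to *distributions* that satisfies (1). The next lemma provides a map to *means* that satisfies the corresponding condition.

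**Lemma 6** *There are an absolute constant $C_0$ and, for every $n\ge2$, a continuously differentiable $\Psi:\mathbb R^{n\times n}\to\mathbb R$ whose gradient $P$ takes values in $\mathcal K$, such that for all $W,W'$:*

*(i) $\Phi(W)\le\Psi(W)-\Psi(0)+2n$.*

*(ii) If $0<\varepsilon<1$ and $\|W'-W\|_\star\le\varepsilon/C_0$, then $P(W')\in(1-\varepsilon)P(W)+\varepsilon\mathcal K$.*

---

**Algorithm 1** Overshoot-The-Leader

1. Set $\eta=\varepsilon/C_0$ and write $P_t=P(\eta W_t)$. Draw a rotation $R_1$ with mean $P_1$.
2. For $t=1,\dots,T$:
   - Predict $R_tx_t$ and observe $y_t$.
   - With probability $1-\varepsilon$, set $R_{t+1}=R_t$.
   - Otherwise draw a fresh rotation $R_{t+1}$ with mean $X_t=P_t+(P_{t+1}-P_t)/\varepsilon$.

---

Lemma 6(ii) says that $X_t\in\mathcal K$, so the last step is possible. A trial without a redraw only needs to predict and update $W_t$, which takes $O(n^2)$ operations. The same extrapolation is used in stochastic optimization to remove the lag of a moving average [AMB+19].

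**Proof of Theorem 1:** Stability and the statement about switches hold by construction. Since $(1-\varepsilon)P_t+\varepsilon X_t=P_{t+1}$, induction gives $\mathbf E R_t=P_t$. We have $H_t\bullet X\le1$ for all $X\in\mathcal K$, so Lemma 6(ii) implies
$$\begin{aligned}
\frac{\Psi(\eta W_{t+1})-\Psi(\eta W_t)}{\eta}&=\int_0^1H_t\bullet P(\eta W_t+u\eta H_t)\,du\\
&\le(1-\varepsilon)H_t\bullet P_t+\varepsilon\ =\ 1-(1-\varepsilon)\,\mathbf EL_t(R_t).
\end{aligned}$$
Summing over $t$ and using Lemma 6(i), we get
$$(1-\varepsilon)\sum_t\mathbf EL_t(R_t)\le T-\Phi(W_{T+1})+2n/\eta=L+2C_0n/\varepsilon. \qquad ■$$

**Proof of the upper bound in Theorem 2:** The regret never exceeds $2T$, so assume $T\ge n$. With $\varepsilon=\min\{\sqrt{n/T},S/(2T),1/2\}$, Theorem 1 gives regret $O(\sqrt{nT}+nT/S)$. Suppress any redraw that would exceed the budget. The number of heads has mean and variance at most $S/2$, so by Chebyshev's inequality a redraw is suppressed with probability at most $2/S$. This adds at most $4T/S$ to the expected regret. ■

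It remains to construct $\Psi$. Let $n\ge3$, so that $0$ is interior to $\Pi$. Define on $\Pi$ the regularizer
$$F(p)=-\sum_{i=1}^n\sqrt{1-p_i^2}\ +\ \frac13\sum_{d\text{ odd}}\Big(1-\sqrt{\ell_d(p)}\Big)_+^3 ,$$
where $a_+=\max\{a,0\}$. Square roots have been used as matrix regularizers in [ALO15], and the first sum is dual to the hyperbolic smoothing of the trace norm used in [JMMM26]. The second sum accounts for the determinant.

The function $F$ is strictly convex and $\Gamma$-invariant. Call $p$ *sorted* if $p_1\ge\dots\ge p_{n-1}\ge|p_n|$; every vector can be sorted by $\Gamma$. Any two or more entries of a sorted vector have a nonnegative sum. Hence, for sorted $p\in\Pi$,
$$\ell_d(p)\ge1\quad\text{whenever $d$ has at least three minus signs.} \tag{3}$$
So at most $n$ terms of the second sum are nonzero at any point, and $-n\le F\le n/3$.

Let $\psi(w)=\max_{p\in\Pi}\,(w\cdot p-F(p))$, with maximizer $p(w)=\nabla\psi(w)$. At a boundary point, the derivative of $F$ towards $0$ is $-\infty$, so $p(w)$ is interior. In the interior $F$ is $C^2$ with a positive definite Hessian. Thus $p(\cdot)$ is $C^1$, and it commutes with $\Gamma$. The following claim is proved in Appendix A.

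**Claim 7** *Let $\kappa=272$, and let $z$ be the derivative of $p$ at $w$ in a direction $h$ with $\|h\|_1\le1$. Then every constraint $\ell$ of $\Pi$ satisfies*
$$|\nabla\ell\cdot z|\le\kappa\min\{\ell(p(w)),1\}^{3/2}.$$

For a signed SVD $W=U\operatorname{diag}(w)V^\top$, set
$$\Psi(W)=\psi(w),\qquad P(W)=U\operatorname{diag}(p(w))V^\top\in\mathcal K .$$
The function $\Psi$ is well defined and continuous. Call $W$ *generic* if its singular values are distinct. For such $W$ the singular vectors are unique up to order and signs, and they can be chosen smoothly nearby. So on the generic matrices $P$ is well defined and $C^1$, and $\nabla\Psi=P$. The next claim is proved in Appendix B.

**Claim 8** *Let $C_0=31\kappa$, and let $\Delta$ be the derivative of $P$ at a generic $W$ in a direction $H$ with $\|H\|_\star\le1$. Then $P(W)\pm\Delta/C_0\in\mathcal K$.*

**Proof of Lemma 6:** First let $n\ge3$, and let $\ell$ be any affine function that is nonnegative on $\mathcal K$. By Claim 8, the derivative of $\ell\circ P$ in a direction of unit trace norm is at most $C_0\,\ell\circ P$ in absolute value. If the segment from $W$ to $W'$ is generic, it follows that
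$$\ell(P(W'))\ge e^{-C_0\|W'-W\|_\star}\,\ell(P(W)). \tag{4}$$

Now take arbitrary $W,W'$ with arbitrary signed SVDs. Perturb their diagonal factors to make both matrices generic. The nongeneric matrices form a semialgebraic set of codimension at least two, so almost every small translate of the resulting segment is generic. Passing to the limit proves (4) in general. Taking $\ell(X)=1\pm X_{ij}$ shows that $P$ is well defined and Lipschitz everywhere. The identity $\Psi(W+H)-\Psi(W)=\int_0^1H\bullet P(W+uH)\,du$ then extends from generic segments to all segments, so $\nabla\Psi=P$.

Under the hypothesis of (ii), inequality (4) shows that every such $\ell$ is nonnegative at $(P(W')-(1-\varepsilon)P(W))/\varepsilon$. By separation, this matrix lies in $\mathcal K$. The bounds on $F$ give $\Psi(0)\le n$ and $\Psi\ge\Phi-n/3$, which proves (i) with $4n/3$ in place of $2n$.

For $n=2$, let $\pi(W)$ be the average of $W$ and its conjugate by a quarter turn. This is the orthogonal projection onto the multiples of rotations, and it increases neither the spectral norm nor the trace norm. Define $\Psi_2(W)=\Psi_3(\pi(W)\oplus0)$, where subscripts give the dimension. Its gradient is obtained by applying $\pi$ to the upper left block of $\nabla\Psi_3$. This linear map sends $\mathcal K_3$ into $\mathcal K_2$, so (ii) is inherited. So is (i), with additive term $4$, because $\Phi_2(W)\le\Phi_3(\pi(W)\oplus0)$. ■

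## 4 Lower Bound

We combine the coordinate construction of [HKW10a] with blocks of repeated signs, as in lower bounds for switching budgets [AT18, SK21].

**Proof of the lower bound in Theorem 2:** Let $m=\min\{n-1,T\}$, and let $k,b$ be positive integers with $mkb\le T$. For each $i\le m$, present $k$ blocks of $b$ trials. A block repeats the example $(e_i,\sigma e_i)$, with a fresh uniform sign $\sigma$ for each block. Pad the sequence as in Section 2.5.

Before padding, the cumulative matrix is diagonal and singular. By Khintchine's inequality, its expected $\Phi$-value is at least $mb\sqrt{k/2}$. The first rotation used in a block is independent of the block's sign, so keeping it throughout the block would contribute zero to $\mathbf E\sum_tH_t\bullet R_t$. Switching inside a block adds at most $2(b-1)$ to that block's contribution. Hence
$$\mathbf E[\mathrm{Regret}_T]\ge mb\sqrt{k/2}-2(b-1)S. \tag{5}$$

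The choice $b=1$, $k=\lfloor T/m\rfloor$ gives regret at least $\sqrt{mT}/2$. This finishes the proof if $m=T$, so assume $m=n-1\ge n/2$.

Next take $k=\lceil32S^2/m^2\rceil$, so that $m\sqrt{k/2}\ge4S$. If $mk\le T$, put $b=\lfloor T/(mk)\rfloor$. The right side of (5) is then at least $mb\sqrt{k/8}\ge T/\sqrt{32k}$. If $mk>T$, the bound $\sqrt{mT}/2$ already exceeds $T/\sqrt{32k}$. In both cases the worst-case expected regret is at least
$$\max\Big\{\frac{\sqrt{mT}}2,\ \frac T{\sqrt{32k}}\Big\}=\Omega\big(\min\{T,\sqrt{nT}+nT/S\}\big). \qquad ■$$

## 5 Conclusions

For sequences fixed in advance, the trade-off between regret and switches is now determined up to constant factors for every dimension, horizon and budget. The stability sought in [HKW10a] is attainable, and memoryless algorithms pay an extra factor of $n$ for it. The same results hold for orthogonal matrices. The lower bound proofs are unchanged, and for the algorithm we use $\Psi_{n+1}(W\oplus0)$, whose gradient is a contraction and hence an average of orthogonal matrices.

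The regret in Theorem 1 adapts to $L$, but the number of switches depends on $T$. We have not determined the optimal trade-off when $L$ is much smaller than $T$. Our constant $C_0$ is also large, and we have made no attempt to optimize it.

## A Proof of Claim 7

By symmetry, assume that $p=p(w)$ is sorted. Put $\delta_i=1-p_i$ and $D=\sum_i\delta_i$, so that $0<\delta_1\le\dots\le\delta_n$. By (3), only odd vectors with a single minus sign contribute to the Hessian of $F$. The one with its minus sign in position $j$ has constraint value $\ell_j=D-2\delta_j$ and gradient $2e_j-\mathbf 1$. Define
$$c_i=(1-p_i^2)^{-3/2},\qquad g_i=(1-\ell_i)_+\,\ell_i^{-3/2}.$$
The second derivative of $\frac13(1-\sqrt\ell)_+^3$ at $\ell_i$ is $g_i/4$. Differentiating $\nabla F(p(w))=w$ therefore gives
$$h_i=c_iz_i+f_i-\varphi,\qquad\text{where}\quad f_i=g_i(z_i-\zeta),\quad\zeta=\tfrac12\sum_jz_j,\quad\varphi=\tfrac12\sum_jf_j .$$

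**Solving the system.** Let $\alpha_i=1/(c_i+g_i)$, $\theta_i=g_i\alpha_i\in[0,1)$ and $\beta_i=c_i\theta_i$. Then
$$z_i=\alpha_i(h_i+\varphi)+\theta_i\zeta,\qquad f_i=\theta_i(h_i+\varphi)-\beta_i\zeta. \tag{6}$$
Write $\alpha=\sum_i\alpha_i$, $\beta=\sum_i\beta_i$ and $\gamma=\sum_i\theta_i-2$. Summing (6) over $i$ yields
$$\alpha\varphi+\gamma\zeta=-\sum_i\alpha_ih_i,\qquad\gamma\varphi-\beta\zeta=-\sum_i\theta_ih_i. \tag{7}$$
Eliminating $\zeta$ and using $\|h\|_1\le1$, we find
$$(\alpha\beta+\gamma^2)\,|\varphi|\le\alpha\beta+|\gamma| .$$
The coefficient on the left is positive, because $\beta=0$ forces $\gamma=-2$.

Let $Y$ be a sum of independent Bernoulli variables with means $\theta_i$. Since $\alpha_i\beta_i=\theta_i(1-\theta_i)$ and $Y$ is an integer,
$$\alpha\beta+\gamma^2\ge\sum_i\theta_i(1-\theta_i)+\gamma^2=\mathbf E(Y-2)^2\ge\mathbf E|Y-2|\ge|\gamma| .$$
Hence $|\varphi|\le2$.

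For $j\le n-2$ we have $\delta_j\le D/3$, so $\ell_j\ge D/3$ and
$$\theta_j\le\theta_j^{2/3}\le(g_j/c_j)^{2/3}\le\frac{1-p_j^2}{\ell_j}\le\frac{6\delta_j}D .$$
Thus $\sum_j\theta_j\le8$ and $|\gamma|\le6$. The second equation of (7) now gives $\beta|\zeta|\le13$. By (6),
$$|f_i|\le16,\qquad|c_iz_i|=|(1-\theta_i)(h_i+\varphi)+\beta_i\zeta|\le16. \tag{8}$$

We also have $\|z\|_1\le96$. Indeed, if all $g_i$ vanish, then $z_i=h_i/c_i$ and $\|z\|_1\le1$. Otherwise $\ell_n=\min_j\ell_j<1$, and (8) gives
$$\|z\|_1\le16\sum_i(1-p_i^2)\le32\Big(\sum_{i<n}(1-p_i)+(1+p_n)\Big)=32(\ell_n+2)\le96 .$$

**Checking the constraints.** There are three cases.

- If $\ell=1\pm p_i$, then $|z_i|\le16(1-p_i^2)^{3/2}\le16\min\{2\ell,1\}^{3/2}$.
- If $\ell=\ell_d<1/2$, then by (3) it is some $\ell_j$, and $|\nabla\ell\cdot z|=2|f_j|/g_j\le64\,\ell^{3/2}$.
- If $\ell=\ell_d\ge1/2$, then $|\nabla\ell\cdot z|\le\|z\|_1\le96$.

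Each bound is at most $272\min\{\ell,1\}^{3/2}$. ■

## B Proof of Claim 8

Multiplying by rotations on both sides, assume that $W=\operatorname{diag}(w)$ and that $p=p(w)$ is sorted. Put
$$v=Jw,\qquad q=Jp,\qquad Q=\operatorname{diag}(q),\qquad s=n-2-\operatorname{Tr}Q,\qquad m=\min\{s,1\}.$$
The number $s$ is the value of a constraint at $p$, so $s>0$. Also $|q_i|<1$, and $q_i+q_j\ge0$ for $i\ne j$. The latter implies $\Phi(Q)=\operatorname{Tr}Q=n-2-s$.

**The derivative.** Differentiate the signed SVD. There are skew-symmetric matrices $\Omega,\Omega'$ such that for $i\ne j$,
$$(JH)_{ij}=\Omega_{ij}v_j-v_i\Omega'_{ij},\qquad(J\Delta)_{ij}=\Omega_{ij}q_j-q_i\Omega'_{ij}.$$
The diagonal $z$ of $\Delta$ is the derivative of $p$ in the direction of the diagonal of $H$, which has $\ell_1$ norm at most $1$. Let $H^+$ and $H^-$ be the symmetric and skew-symmetric parts of $JH$. Both have Frobenius norm at most $1$. We obtain
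$$\Delta=\operatorname{diag}(z)+JA+JB,$$
where $A$ is symmetric, $B$ is skew-symmetric, both have zero diagonal, and
$$A_{ij}=a_{ij}H^+_{ij},\quad a_{ij}=\frac{q_i-q_j}{v_i-v_j},\qquad B_{ij}=b_{ij}H^-_{ij},\quad b_{ij}=\frac{q_i+q_j}{v_i+v_j}.$$

**Bounds on the coefficients.** By Claim 7, $\ell(p(\cdot))^{-1/2}$ is $(\kappa/2)$-Lipschitz in the $\ell_1$ norm for every constraint $\ell$. So the values $r=\ell(p(w))$ and $r'=\ell(p(w'))$ satisfy
$$|r-r'|\le\tfrac\kappa2\,\|w-w'\|_1\,\sqrt{rr'}\,\big(\sqrt r+\sqrt{r'}\big). \tag{9}$$
Apply (9) to the reflections $(v_i,v_j)\mapsto(v_j,v_i)$ and $(v_i,v_j)\mapsto(-v_j,-v_i)$. They act on $w$ as elements of $\Gamma$, so they transform $q$ in the same way as $v$. They move $w$ by $2|v_i-v_j|$ and $2|v_i+v_j|$, respectively. With $\lambda=3\kappa$, the constraints $1\pm q_i$ give
$$a_{ij}^2\le\lambda^2(1\pm q_i)(1\pm q_j),\qquad b_{ij}^2\le\lambda^2(1-q_i)(1+q_j), \tag{10}$$
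where the two signs in the first inequality agree. Furthermore,
$$b_{ij}^2\le\lambda^2\,m\,(m+q_i+q_j). \tag{11}$$
For $s\le1$, this follows from (9) for the second reflection, with $r=s$ and $r'=s+2(q_i+q_j)\le5$. For $s>1$, multiply the second bound in (10) by the same bound with $i$ and $j$ exchanged, to get $b_{ij}^2\le\lambda^2$.

We now treat the three parts of $\Delta$ separately.

**The diagonal part.** Claim 7 gives $|\nabla\ell\cdot z|\le\kappa\,\ell(p)$ for every constraint. So $p\pm z/\kappa\in\Pi$, and $P(W)\pm\operatorname{diag}(z)/\kappa\in\mathcal K$.

**The symmetric part.** By (10), the matrices $(I-Q)^{-1/2}A(I-Q)^{-1/2}$ and $(I+Q)^{-1/2}A(I+Q)^{-1/2}$ have Frobenius norm at most $\lambda$. Thus $X=Q\pm A/\lambda$ satisfies $\|X\|\le1$. Its eigenvalues $\xi_i$ sum to $n-2-s$. An even sign vector $d\ne\mathbf 1$ has at most $n-2$ plus signs, so
$$d\cdot\xi=2\sum_{i:\,d_i=1}\xi_i-\operatorname{Tr}X\le n-2+s .$$
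Hence $\Phi(X)\le n-2+s$. The midpoint of $X$ and $Q$ therefore has norm at most $1$ and $\Phi$-value at most $n-2$. By Lemma 5, $P(W)\pm JA/(2\lambda)\in\mathcal K$.

**The skew-symmetric part.** Any two unit vectors can be written as $x+y$ and $x-y$ with $\|x\|^2+\|y\|^2=1$. Then
$$1-(x+y)^\top(Q\pm B/\lambda)(x-y)=x^\top(I-Q)x+y^\top(I+Q)y\pm2x^\top By/\lambda .$$
By (10) and Cauchy–Schwarz, $|x^\top By|\le\lambda\sqrt{x^\top(I-Q)x\cdot y^\top(I+Q)y}$. So the right side is nonnegative, and $\|Q\pm B/\lambda\|\le1$.

To bound $\Phi$, let $Q'=\operatorname{diag}(q')=(1-m)Q+mI$. Then
$$\operatorname{Tr}(Q'-Q)=\|Q'-Q\|_\star=m(2+s)\le3s .$$
The number $\omega_{ij}=q_i'+q_j'$ is at least $2m$ and at least $q_i+q_j$. By (11), $b_{ij}^2\le\frac32\lambda^2m\,\omega_{ij}$.

Let $R$ be any rotation, and put $E=(R-R^\top)/2$. Decompose $R$ into plane rotations by angles $\phi_k$, and let $G_k$ be the projections onto the corresponding planes. Then
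$$I-\tfrac12(R+R^\top)=\sum_k(1-\cos\phi_k)\,G_k,\qquad EE^\top=\sum_k\sin^2\!\phi_k\;G_k .$$
Each $Q'\bullet G_k$ is at least the sum of the two smallest entries of $q'$, which is positive. Since $1-\cos\phi\ge\frac12\sin^2\phi$,
$$\operatorname{Tr}Q'-Q'\bullet R\ge\tfrac12\,Q'\bullet EE^\top=\tfrac12\sum_{i<j}\omega_{ij}E_{ij}^2 .$$
On the other hand, using $\sum_{i<j}(H^-_{ij})^2\le1/2$,
$$\frac{|B\bullet R|}\lambda\le\frac2\lambda\sum_{i<j}|B_{ij}E_{ij}|\le\frac12\sum_{i<j}\omega_{ij}E_{ij}^2+\frac2{\lambda^2}\sum_{i<j}\frac{B_{ij}^2}{\omega_{ij}}\le\frac12\sum_{i<j}\omega_{ij}E_{ij}^2+\frac32m .$$
These two bounds give $\Phi(Q'\pm B/\lambda)\le\operatorname{Tr}Q'+\frac32s$. Consequently,
$$\Phi(Q\pm B/\lambda)\le\operatorname{Tr}Q'+\tfrac32s+\|Q'-Q\|_\star\le\operatorname{Tr}Q+8s .$$
By convexity, $Q\pm B/(8\lambda)$ has norm at most $1$ and $\Phi$-value at most $\operatorname{Tr}Q+s=n-2$. By Lemma 5, $P(W)\pm JB/(8\lambda)\in\mathcal K$.

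Finally, $\kappa+2\lambda+8\lambda=31\kappa=C_0$. So $P(W)\pm\Delta/C_0$ is a convex combination of the three points of $\mathcal K$ just found. ■
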